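\documentclass[11pt]{article}
\usepackage[a4paper,vmargin=3cm,hmargin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\usepackage[round]{natbib}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\gval}{g_{\mathrm{val}}}
\newcommand{\ggr}{g_{\mathrm{graph}}}

\title{The Price of Honesty for $\alpha$-Stable Matchings:\\
Tight Efficiency Bounds for Deterministic Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching is $\alpha$-stable if no two agents can both gain more than a factor $1/\alpha$ by pairing up. Fernandez Abad, Klumper and Sch\"afer showed that if the two valuations of every pair are within a factor $1/\mu$ of each other, this relaxation raises the achievable fraction of the optimal welfare from $\mu/(1+\mu)$ to $\min\{1,\mu/(\alpha(1+\mu))\}$. We determine how much of this gain survives when one side of the market reports strategically. Call a mechanism $\sigma$-strategyproof if no agent on that side can gain more than a factor $1/\sigma$ by lying. For all $\alpha,\sigma,\mu\in(0,1]$, the best efficiency guarantee of a deterministic, $\alpha$-stable and $\sigma$-strategyproof mechanism is exactly
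\[
\frac{\mu}{\max\{\alpha(1+\mu),\,1+\sigma\mu\}}
\qquad\text{or}\qquad
\frac{\mu}{\max\{\alpha(1+\mu),\,\mu+\sigma\}},
\]
according to whether valuations or only compatibilities are private. In particular, deterministic strategyproof mechanisms gain nothing from relaxing stability. Both bounds are attained by deferred acceptance with virtual contracts, in near-linear time for fixed $\sigma$. We also prove impossibility results for randomized mechanisms. Finally, if compatibilities are private on both sides, we show that a deterministic $\alpha$-stable mechanism that is $\sigma$-strategyproof for everyone exists if and only if $\max\{\alpha,\sigma\}\le\mu$.
\end{abstract}

\section{Introduction}

The deferred acceptance algorithm of \citet{GS62} owes its success in market design to two properties. Its outcome is stable, and agents on the proposing side cannot benefit from misreporting their preferences \citep{DF81,Roth82}. When preferences are cardinal, however, its outcome can be far from maximizing social welfare.

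\citet{FKS26}, extending work of \citet{ADN13}, recently determined how much welfare can be recovered by weakening the first property. In their model, agents $i\in L$ and $j\in R$ value being matched to each other at $v_{ij}$ and $w_{ji}$, respectively. The valuations are \emph{$\mu$-bounded} if these two numbers differ by a factor of at most $1/\mu$ whenever both are positive. A matching is \emph{$\alpha$-stable} if there is no pair whose members would both improve by a factor greater than $1/\alpha$. Stable matchings guarantee a fraction $\mu/(1+\mu)$ of the optimal social welfare, whereas their \emph{$\alpha$-Boosting} algorithm finds an $\alpha$-stable matching that guarantees a fraction
\[
f(\alpha,\mu)=\min\Bigl\{1,\ \frac{\mu}{\alpha(1+\mu)}\Bigr\}.
\]
They also prove that no algorithm can guarantee more.

This improvement gives up the second property. Consider the symmetric instance in Figure~\ref{fig:example}, with $\alpha<1$ and $0<\epsilon<\min\{1-\alpha,\frac12\}$. The optimal matching $\{(i_1,j_2),(i_2,j_1)\}$ is $\alpha$-stable, so $\alpha$-Boosting returns it and $i_1$ obtains value $2\epsilon$. If $i_1$ declares $j_2$ incompatible, the algorithm returns $\{(i_1,j_1)\}$ and $i_1$ obtains value $1$. Thus, for every $\alpha<1$, the gain from lying is unbounded.

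\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=3,yscale=1.6]
\coordinate (a) at (0,1); \coordinate (b) at (0,0);
\coordinate (c) at (1,1); \coordinate (d) at (1,0);
\draw[thick] (a)--(c) node[midway,above]{\small $2\epsilon$};
\draw[thick] (a)--(d) node[midway,above]{\small $1$};
\draw[thick] (b)--(d) node[midway,below]{\small $1-\epsilon$};
\node[circle,fill,inner sep=1.4pt,label=left:$i_1$] at (a) {};
\node[circle,fill,inner sep=1.4pt,label=left:$i_2$] at (b) {};
\node[circle,fill,inner sep=1.4pt,label=right:$j_2$] at (c) {};
\node[circle,fill,inner sep=1.4pt,label=right:$j_1$] at (d) {};
\end{tikzpicture}
\caption{Each label is the valuation of both endpoints. Under $\alpha$-Boosting, agent $i_1$ multiplies its value by $1/(2\epsilon)$ by hiding $j_2$.}
\label{fig:example}
\end{figure}

We ask whether this is a defect of the algorithm or an inherent cost of its guarantee. The premise of $\alpha$-stability is that agents do not act on small gains, and it is natural to apply the same premise to lying. We therefore call a mechanism \emph{$\sigma$-strategyproof} if every agent in $L$ obtains, by reporting truthfully, at least a fraction $\sigma$ of what any other report would give. The case $\sigma=1$ is strategyproofness. The case $\sigma=\alpha$ describes agents who are as reluctant to lie as they are to switch partners.

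We study two information models. In the \emph{private valuation model}, agents may misreport their valuations. In the \emph{private graph model} of \citet{DG10}, the potential valuations are public and agents may only misreport which partners are acceptable.

\subsection{Our Contributions}

\begin{enumerate}\itemsep6pt
\item \textit{Limits on Efficiency:}
No deterministic, $\alpha$-stable and $\sigma$-strategyproof mechanism has an efficiency guarantee above
\begin{equation}\label{eq:g}
\gval=\frac{\mu}{\max\{\alpha(1+\mu),\,1+\sigma\mu\}}
\quad\text{and}\quad
\ggr=\frac{\mu}{\max\{\alpha(1+\mu),\,\mu+\sigma\}}
\end{equation}
in the private valuation and private graph model, respectively (Proposition~\ref{prop:det}). For $\sigma=1$, both equal $\mu/(1+\mu)$ for every $\alpha$.

We also give bounds for randomized mechanisms (Proposition~\ref{prop:rand}), which we do not claim to be tight for all parameters. With private valuations, any guarantee above $\mu$ forces unbounded gains from lying. In either model and for every $\alpha<1$, no strategyproof lottery over $\alpha$-stable matchings attains $f(\alpha,\mu)$.

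\item \textit{An Optimal Mechanism:}
We give a deterministic mechanism, \emph{Ladder}, that attains \eqref{eq:g} for all $\alpha$, $\sigma$ and $\mu$, and whose incentive guarantee extends to coalitions in $L$ (Theorem~\ref{thm:main}). It runs deferred acceptance with $O(1/\sigma)$ contracts per pair and never computes an optimal matching. Consequently, the guarantee of $\alpha$-Boosting can be achieved deterministically with bounded gains from lying if and only if $\alpha>1/(1+\mu)$ in the private valuation model, and if and only if $\alpha>\mu/(1+\mu)$ in the private graph model (Corollary~\ref{cor:boost}). Table~\ref{tab} shows some special cases.

\item \textit{Incentives on Both Sides:}
Suppose that both sides are strategic in the private graph model. Then a deterministic $\alpha$-stable mechanism that is $\sigma$-strategyproof for all agents exists if and only if $\max\{\alpha,\sigma\}\le\mu$. For $\alpha>\mu$, a randomized one exists if and only if $\sigma\le\frac12$ (Theorem~\ref{thm:two}).
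\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Incentive requirement for $L$ & Private graph & Private valuations\\
\midrule
None \citep{FKS26} & $f(\alpha,\mu)$ & $f(\alpha,\mu)$\\
Bounded gain (supremum over $\sigma>0$) & $f(\alpha,\mu)$ & $\min\{f(\alpha,\mu),\mu\}$\\
$\sigma=\alpha$ & $\mu/(\mu+\alpha)$ & $\mu/(1+\alpha\mu)$\\
$\sigma=1$ & $\mu/(1+\mu)$ & $\mu/(1+\mu)$\\
\bottomrule
\end{tabular}
\caption{Best efficiency guarantees of deterministic $\alpha$-stable mechanisms.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest earlier result on incentives is due to \citet{DG10}. For maximum-weight matching in the private graph model, they proved that $\frac12$ is the best guarantee of a deterministic strategyproof mechanism, and that a greedy algorithm attains it. This corresponds to the point $\mu=\sigma=1$ of our tradeoff. They also showed that randomized mechanisms cannot be optimal, and that unrestricted private valuations rule out nontrivial guarantees. Propositions~\ref{prop:det} and \ref{prop:rand}(a,c) adapt their arguments to asymmetric valuations and approximate incentives. Already for $\mu=1$, Ladder shows that allowing gains of a factor $1/\sigma$ raises their bound to exactly $1/(1+\sigma)$. The factor by which an agent can gain is known as the \emph{incentive ratio} \citep{CDZ11}.

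Stable matchings were used to design mechanisms in the private graph model by \citet{CGL11}. \citet{CKST24} go beyond $\frac12$ in that model when given an accurate prediction of the optimal matching, and their mechanism inspired $\alpha$-Boosting. Their prediction does not depend on the reports, whereas the matching boosted by $\alpha$-Boosting does. \citet{HMY19} show that deterministic strategyproof mechanisms cannot beat a factor $2$ for maximum-size stable matching with ties. \citet{KI18} study approximate stability together with exact strategyproofness under budget constraints. Theorem~\ref{thm:two} is a quantitative version of the impossibility theorem of \citet{Roth82}.

Ladder is built from known components. Deferred acceptance with several salary levels per pair goes back to \citet{CK81}, and we rely on the incentive properties of matching with contracts \citep{HM05,HK09}. Replacing each edge by differently ranked parallel copies has been used to approximate maximum-size stable matchings \citep{Yokoi21,Csaji23}. Our contribution is a choice of copies that is optimal for all values of $\alpha$, $\sigma$ and $\mu$.

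\section{Preliminaries}

\paragraph{Instances and Matchings.}
We follow the model of \citet{FKS26}. A \emph{profile} consists of valuations $v_{ij},w_{ji}\ge0$ for $i\in L$ and $j\in R$. A pair $(i,j)$ is \emph{compatible} if $v_{ij},w_{ji}>0$, and matchings contain only compatible pairs. We allow $|L|\neq|R|$, since isolated agents can be added. The profile is \emph{$\mu$-bounded} if $\mu\le v_{ij}/w_{ji}\le1/\mu$ for all compatible pairs.

We write $M(u)$ for the partner of $u$ in a matching $M$. An agent without a partner is \emph{lonely} and has value $0$. The social welfare is $SW(M)=\sum_{(i,j)\in M}(v_{ij}+w_{ji})$, and $M^*$ denotes a matching that maximizes it. Throughout, $\alpha,\sigma,\mu\in(0,1]$.

\begin{definition}[$\alpha$-Stability]
A matching $M$ is \emph{$\alpha$-stable} if every compatible pair $(i,j)$ satisfies $v_{iM(i)}\ge\alpha v_{ij}$ or $w_{jM(j)}\ge\alpha w_{ji}$.
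\end{definition}

Every $\alpha$-stable matching is maximal: no compatible pair consists of two lonely agents.

\paragraph{Mechanisms.}
A \emph{mechanism} maps each reported profile to a matching of that profile. It is \emph{$\alpha$-stable} if its output always is. Its \emph{efficiency guarantee} is the largest $\gamma$ such that its output $M$ satisfies $SW(M)\ge\gamma\,SW(M^*)$ on all $\mu$-bounded profiles of all sizes. Until Section~\ref{sec:two}, the valuations of $R$ are public and only the agents in $L$ are strategic. Their possible true valuations and reports are as follows.
\begin{itemize}
\item In the \emph{private valuation model}, each $v_{ij}$ is any number in $\{0\}\cup[\mu w_{ji},w_{ji}/\mu]$.
\item In the \emph{private graph model}, a $\mu$-bounded profile $(\bar v,w)$ is public and each $v_{ij}$ is $0$ or $\bar v_{ij}$. The mechanism may depend on the public profile.
\end{itemize}
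A mechanism for the first model restricts to one for the second. Hence impossibility results for the private graph model hold in both models.

\begin{definition}[$\sigma$-Strategyproofness]
A mechanism is \emph{$\sigma$-strategyproof} if, for every true profile, every $i\in L$ and every misreport of $i$, the truthful outcome $M$ and the outcome $M'$ after the misreport satisfy
\begin{equation}\label{eq:sp}
v_{iM(i)}\ge\sigma\,v_{iM'(i)}.
\end{equation}
It is \emph{group $\sigma$-strategyproof} if, for every joint misreport of a nonempty coalition in $L$, some member of the coalition satisfies \eqref{eq:sp}.
\end{definition}

For a randomized mechanism, welfare and both sides of \eqref{eq:sp} are taken in expectation. It is $\alpha$-stable if every matching in its support is.

\paragraph{Known Results.}
We use two facts. The first is the limit imposed by stability alone.

\begin{fact}[{\citealp[Proposition 1]{FKS26}}]\label{fact:pos}
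If $\alpha>\mu/(1+\mu)$, then for every $\delta>0$ there is a $\mu$-bounded profile in which every $\alpha$-stable matching $M$ has $SW(M)<(f(\alpha,\mu)+\delta)\,SW(M^*)$.
\end{fact}

For the second, consider a finite set of \emph{contracts}, each between one agent of $L$ and one of $R$. A pair may have several contracts, but each agent signs at most one. Each $j\in R$ has a fixed strict ranking of its contracts and prefers all of them to being lonely. Each $i\in L$ reports which of its contracts are acceptable, and a strict ranking of those. An assignment of acceptable contracts is \emph{stable} if no acceptable contract is strictly preferred by both of its agents to what they have.

\begin{fact}[\citealp{HM05,HK09}]\label{fact:da}
Deferred acceptance with $L$ proposing returns a stable assignment that every agent in $L$ weakly prefers to every stable assignment. No nonempty coalition in $L$ can misreport so that all of its members are strictly better off.
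\end{fact}

The cited theorems assume substitutability and the law of aggregate demand. Both hold when each agent in $R$ signs at most one contract.

\section{Incentive--Efficiency Tradeoff}

We first bound what deterministic mechanisms can achieve. Two identical agents compete for one partner, and the loser then claims to have no alternative. The mechanism must ignore this claim, even when it is true. The two models differ in whether the loser can also claim a higher valuation.

\begin{proposition}\label{prop:det}
The efficiency guarantee of a deterministic $\sigma$-strategyproof mechanism is
\begin{enumerate}[label=\textup{(\alph*)}]
\item at most $\mu/(1+\sigma\mu)$ in the private valuation model, and
\item at most $\mu/(\mu+\sigma)$ in the private graph model, if it always returns a maximal matching.
\end{enumerate}
If the mechanism is $\alpha$-stable, its guarantee is at most $\gval$ and $\ggr$, respectively.
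\end{proposition}

\begin{proof}
Fix $s\in(0,\sigma)$, and let $L=\{i_1,i_2\}$ and $R=\{j_1,j_2\}$.

(a) For both $i\in L$, let
\[
(v_{ij_1},w_{j_1i})=(\mu,1),\qquad (v_{ij_2},w_{j_2i})=(s\mu,s).
\]
One of the two agents, say $i_2$, is not matched to $j_1$, and so has value at most $s\mu<\sigma\mu$. Consider the second profile in which $i_2$ reports $1/\mu$ for $j_1$ and $0$ for $j_2$. It is also $\mu$-bounded. The mechanism cannot match $i_2$ to $j_1$ there, since this misreport would then violate \eqref{eq:sp} in the first profile. So in the second profile only $i_1$ can be matched, and the welfare is at most $1+\mu$. On the other hand, the matching $\{(i_2,j_1),(i_1,j_2)\}$ has welfare
\[
\Bigl(1+\frac1\mu\Bigr)+s(1+\mu)=(1+\mu)\cdot\frac{1+s\mu}{\mu}.
\]
Letting $s\to\sigma$ proves the bound.

(b) For both $i\in L$, let the public values be
\[
(\bar v_{ij_1},w_{j_1i})=(1,\mu),\qquad (\bar v_{ij_2},w_{j_2i})=(s,s/\mu).
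\]
When all four pairs are compatible, one agent, say $i_2$, is not matched to $j_1$ and has value at most $s<\sigma$. By \eqref{eq:sp}, agent $i_2$ is lonely in the profile in which it hides $j_2$. By maximality, the outcome in that profile is $\{(i_1,j_1)\}$, with welfare $1+\mu$. The matching $\{(i_2,j_1),(i_1,j_2)\}$ has welfare $(1+\mu)(\mu+s)/\mu$. Again let $s\to\sigma$.

The last statement follows from Fact~\ref{fact:pos}. If $\alpha\le\mu/(1+\mu)$, the term $\alpha(1+\mu)$ does not attain either maximum in \eqref{eq:g}, so there is nothing more to prove.
\end{proof}

Lotteries do not remove the conflict.

\begin{proposition}\label{prop:rand}
The efficiency guarantee of a randomized $\sigma$-strategyproof mechanism is
\begin{enumerate}[label=\textup{(\alph*)}]
\item at most $\mu$ in the private valuation model,
\item at most $\mu/(1+\alpha\mu)$ in both models, if $\sigma=1$ and the mechanism is $\alpha$-stable, and
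\item at most $1-\sigma/20$ in both models, even for $\mu=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $|L|=n$ and $R=\{j\}$, with $(v_{ij},w_{ji})=(\mu,1)$ for all $i$. Some agent $i$ is matched with probability at most $1/n$. If $i$ reports $1/\mu$ instead, then by \eqref{eq:sp} it is matched with probability $p\le1/(\sigma n)$. In this second profile the optimal welfare is $1+1/\mu$, and the expected welfare is at most $p(1+1/\mu)+(1+\mu)$. The ratio is at most $\mu+1/(\sigma n)$. Let $n\to\infty$.

(b) Fix $s\in(0,1)$. Take three compatible pairs $(i_1,j_1)$, $(i_1,j_2)$ and $(i_2,j_1)$, whose public values $(\bar v,w)$ are
\[
(1,\mu),\qquad (s,s/\mu),\qquad (s\alpha,s\alpha\mu),
\]
respectively. If $i_1$ hides $j_2$, the only $\alpha$-stable matching is $\{(i_1,j_1)\}$, because $s\alpha\mu<\alpha\mu$. Truthful reporting must therefore give $i_1$ an expected value of at least $1$. As $s<1$, this forces the outcome $\{(i_1,j_1)\}$ with probability one. Its welfare is $1+\mu$, while the other two pairs together have welfare $s(1+\mu)(1+\alpha\mu)/\mu$. Let $s\to1$.

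(c) Let $|L|=n=\lceil4/\sigma\rceil\le5/\sigma$, and let the valuations be symmetric. Every $i\in L$ has value $n$ for a common agent $j$, and value $1$ for an agent $j_i$ who is compatible with nobody else. Some $i$ is matched to $j$ with probability at most $1/n$, so its expected value is at most $2$. If $i$ hides $j_i$, it is therefore matched to $j$ with probability at most $2/(\sigma n)\le\frac12$. In that profile the optimal welfare is $2(2n-1)$, and every matching without $(i,j)$ has welfare at most $2(2n-2)$. The guarantee is thus at most $1-\frac{1}{2(2n-1)}\le1-\sigma/20$.
\end{proof}

The bound in (b) is strictly below $f(\alpha,\mu)$ for every $\alpha<1$. Part (c) shows that, for symmetric valuations, a loss linear in $\sigma$ is unavoidable even with randomization.

\section{Computing $\alpha$-Stable Matchings with Bounded Incentives}

We now show that Proposition~\ref{prop:det} is tight. The idea is to let an agent in $L$ bid for priority by accepting a virtual discount on its own valuation. Agents with good alternatives stop bidding early, which improves welfare. The discount is never charged, so an agent may profit from pretending to have no alternative. However, a discounted value is never below $\sigma$ times the true value, and this bounds the profit.

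\paragraph{Ladder Mechanism.}
Consider a compatible pair $(i,j)$, and abbreviate $v=v_{ij}$ and $w=w_{ji}$. Define
\[
B=B_{ij}=\frac{\mu}{1+\mu}\,(v+w).
\]
In a $\mu$-bounded profile, $B\le\min\{v,w\}$. The pair receives contracts numbered $0,1,\dots,\ell$. Contract $k$ has a \emph{utility} $x_k$ for $i$ and a \emph{priority} $y_k$ for $j$. In both models,
\[
x_0=\max\{\alpha,\sigma\}\,v,\qquad y_0=\alpha w,\qquad
x_k=\min\{k\sigma,1\}\,v\quad(1\le k\le\ell).
\]
The number $\ell$ and the priorities $y_1,\dots,y_\ell$ depend on the model:
\begin{align*}
&\text{private valuations:} & \ell&=\lceil1/\sigma\rceil, & y_k&=\bigl(1-(k-1)\sigma\bigr)\,w,\\
&\text{private graph:} & \ell&=\lceil B/(\sigma v)\rceil, & y_k&=B-(k-1)\sigma v.
\end{align*}
Agents in $L$ rank their contracts by decreasing utility, and agents in $R$ by decreasing priority. Ties are broken by a fixed order on the triples $(i,j,k)$. Ladder runs deferred acceptance on these contracts with $L$ proposing, and returns the pairs that sign a contract.
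\medskip

With $n$ agents per side and $m$ compatible pairs there are $O(m/\sigma)$ contracts, so Ladder takes $O((m/\sigma)\log(2n/\sigma))$ arithmetic operations. In the private valuation model it does not use $\mu$, so one mechanism serves all values of $\mu$.

Let $g$ denote $\gval$ or $\ggr$, according to the model. The analysis uses three properties of the contracts.

\begin{lemma}\label{lem:contracts}
In a $\mu$-bounded profile, the contracts of each compatible pair satisfy the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sigma v\le x_k\le v$ and $0<y_k\le w$ for all $k$.
\item If $p,q\ge0$ are such that $p\ge x_k$ or $q\ge y_k$ holds for each $k$, then $p+q\ge B$.
\item $x_k+y_k\le B/g$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions and $B\le w$.

For (b), note that $B\le v$ gives $(\ell-1)\sigma<1$ and $x_\ell\ge B$ in both models. If $p\ge x_\ell$, we are done. Otherwise, let $k\ge1$ be the smallest index with $p<x_k$. Then $q\ge y_k$. Moreover $p\ge(k-1)\sigma v$: this is trivial for $k=1$, and for $k>1$ the right-hand side equals $x_{k-1}$. In the private graph model, adding the two inequalities gives $p+q\ge B$. In the private valuation model, it gives
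\[
p+q\ge(k-1)\sigma v+\bigl(1-(k-1)\sigma\bigr)w\ge\min\{v,w\}\ge B.
\]

For (c), write $g=\mu/D$, where $D$ is the denominator in \eqref{eq:g}, and let $T=(v+w)/(1+\mu)$. Then $B=\mu T$, and we must show that $x_k+y_k\le DT$. By $\mu$-boundedness, $(v,w)$ lies on the segment between $(T,\mu T)$ and $(\mu T,T)$. Hence, for all $\varphi,\psi\ge0$,
\begin{equation}\label{eq:segment}
\varphi v+\psi w\le\bigl(\max\{\varphi,\psi\}+\mu\min\{\varphi,\psi\}\bigr)\,T.
\end{equation}
We distinguish three cases.
\begin{enumerate}
\item Let $k=0$. The factor in \eqref{eq:segment} is $\max\{\alpha,\sigma\}+\mu\alpha$. If $\alpha\ge\sigma$, this equals $\alpha(1+\mu)$. Otherwise, it is at most $\mu+\sigma\le1+\sigma\mu$. Either way it is at most $D$ in both models.
\item Let $k\ge1$ in the private valuation model. Then $\varphi=x_k/v$ and $\psi=y_k/w$ satisfy $\varphi,\psi\le1$ and $\varphi+\psi\le1+\sigma$. The factor in \eqref{eq:segment} is
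\[
(1-\mu)\max\{\varphi,\psi\}+\mu(\varphi+\psi)\le1+\sigma\mu\le D.
\]
\item Let $k\ge1$ in the private graph model. Since $v\le T$, we have
\[
x_k+y_k\le B+\sigma v\le(\mu+\sigma)T\le DT.\qedhere
\]
\end{enumerate}
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\sigma,\mu\in(0,1]$. Ladder is $\alpha$-stable and group $\sigma$-strategyproof. Its efficiency guarantee is $\gval$ in the private valuation model and $\ggr$ in the private graph model. In each model, this is best possible among deterministic $\alpha$-stable $\sigma$-strategyproof mechanisms.
\end{theorem}

\begin{proof}
Let $M$ be the outcome under truthful reports. Let $p_i$ be the utility of the contract signed by $i\in L$, and $q_j$ the priority of the contract signed by $j\in R$. Both are $0$ for lonely agents. By Lemma~\ref{lem:contracts}(a),
\begin{equation}\label{eq:below}
v_{iM(i)}\ge p_i\qquad\text{and}\qquad w_{jM(j)}\ge q_j.
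\end{equation}
By Fact~\ref{fact:da}, every contract $k$ of every compatible pair $(i,j)$ satisfies
\begin{equation}\label{eq:noblock}
p_i\ge x_k\qquad\text{or}\qquad q_j\ge y_k.
\end{equation}

We begin with stability. Applying \eqref{eq:noblock} to contract $0$ and then using \eqref{eq:below} gives $v_{iM(i)}\ge\alpha v_{ij}$ or $w_{jM(j)}\ge\alpha w_{ji}$. Hence $M$ is $\alpha$-stable.

Next we consider incentives. The number of contracts of a pair and their priorities depend only on public data: on $w_{ji}$ in the private valuation model, and on $(\bar v_{ij},w_{ji})$ in the private graph model. We may therefore regard the set of potential contracts and the rankings of $R$ as fixed. A report of $i\in L$ only determines which of its contracts are acceptable and how they are ranked.

Suppose that a coalition misreports and obtains the outcome $M'$. By Fact~\ref{fact:da}, some member $i$ is not strictly better off according to its truthful ranking of contracts. If $v_{iM'(i)}=0$, then \eqref{eq:sp} is trivial. Otherwise, let $x$ be the utility of the new contract of $i$, computed from its true valuation. Then $p_i\ge x$, and so
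\[
v_{iM(i)}\ge p_i\ge x\ge\sigma\,v_{iM'(i)}
\]
by \eqref{eq:below} and Lemma~\ref{lem:contracts}(a).

It remains to bound the welfare. By \eqref{eq:noblock} and Lemma~\ref{lem:contracts}(b), we have $p_i+q_j\ge B_{ij}$ for every $(i,j)\in M^*$. Using Lemma~\ref{lem:contracts}(c) in the last step,
\[
\sum_{(i,j)\in M^*}B_{ij}\le\sum_{i\in L}p_i+\sum_{j\in R}q_j
=\sum_{(i,j)\in M}(p_i+q_j)\le\frac1g\sum_{(i,j)\in M}B_{ij}.
\]
Since $B_{ij}$ is a fixed multiple of $v_{ij}+w_{ji}$, this says that $SW(M)\ge g\cdot SW(M^*)$. Optimality follows from Proposition~\ref{prop:det}.
\end{proof}

Comparing \eqref{eq:g} with $f(\alpha,\mu)$ shows exactly how much manipulation the guarantee of $\alpha$-Boosting requires.

\begin{corollary}\label{cor:boost}
A deterministic $\alpha$-stable $\sigma$-strategyproof mechanism with efficiency guarantee $f(\alpha,\mu)$ exists if and only if
\[
\sigma\le\frac{\alpha(1+\mu)-1}{\mu}\quad\text{(private valuations)},
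\qquad
\sigma\le\alpha(1+\mu)-\mu\quad\text{(private graph)}.
\]
\end{corollary}

\begin{proof}
Since $\sigma>0$, we have $g<1$. Thus $g=f(\alpha,\mu)$ exactly when $\alpha(1+\mu)$ attains the maximum in \eqref{eq:g}.
\end{proof}

\section{Incentives on Both Sides}\label{sec:two}

We now let the agents in $R$ be strategic as well. In the \emph{two-sided private graph model}, a $\mu$-bounded profile $(\bar v,\bar w)$ is public, and $v_{ij}\in\{0,\bar v_{ij}\}$ and $w_{ji}\in\{0,\bar w_{ji}\}$ are private. A mechanism is \emph{$\sigma$-strategyproof for both sides} if \eqref{eq:sp} and its analogue for $R$ hold. Here even existence is at stake, regardless of welfare.

\begin{theorem}\label{thm:two}
In the two-sided private graph model, consider $\alpha$-stable mechanisms that are $\sigma$-strategyproof for both sides.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A deterministic one exists if and only if $\max\{\alpha,\sigma\}\le\mu$.
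\item If $\alpha>\mu$, a randomized one exists if and only if $\sigma\le\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first give the two mechanisms, both of which are standard.

For (a), use the greedy mechanism of \citet{DG10}, with pairs ordered by decreasing $h_{ij}=\sqrt{\bar v_{ij}\bar w_{ji}}$ and ties broken in a fixed way. It selects a pair if the pair is reported compatible and both agents are still lonely. Both public values of a pair lie in $[\sqrt\mu\,h_{ij},\,h_{ij}/\sqrt\mu]$. So if two compatible pairs share an agent, that agent values the earlier pair at least $\mu$ times as much as the later one. Hence the outcome is $\mu$-stable.

Suppose that an agent $u$ obtains a truly compatible pair $e$ by misreporting. If $u$ is still lonely when the truthful run reaches $e$, then neither run has selected a pair containing $u$ so far. The two runs have then made the same selections, and the truthful run selects $e$ as well. Thus truthful reporting gives $u$ either $e$ or an earlier pair, and the mechanism is $\mu$-strategyproof for both sides.

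For (b), break ties in a fixed way, and let a fair coin decide which side proposes in ordinary deferred acceptance. Both outcomes are stable. Suppose that a misreport gives $u$ a truly acceptable partner $u'$ in one of the two runs. That matching remains stable if $u$ lists only $u'$. By the first part of Fact~\ref{fact:da}, listing only $u'$ then secures $u'$ when the side of $u$ proposes. By the second part, the truth gives $u$ at least as good a partner in that run, which is chosen with probability $\frac12$. So the mechanism is $\frac12$-strategyproof for both sides.

\smallskip
We turn to the impossibility results. Let $\tau\in\{\alpha,\sigma\}$ satisfy $\tau>\mu$. Choose $\rho\in(\mu/\tau,1)$ and an odd $n\ge3$. Arrange agents $u_1,\dots,u_{2n}$ in a cycle that alternates between $L$ and $R$, with edges $e_t=\{u_t,u_{t+1}\}$ and indices modulo $2n$. Set
\[
z_t=z_{n+t}=\rho^{\,t-1}\qquad(1\le t\le n).
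\]
Edge $e_t$ has public value $z_t$ for $u_t$ and $\mu z_t$ for $u_{t+1}$. Since $z_{t-1}/z_t\le1/\rho$ for all $t$,
\begin{equation}\label{eq:forward}
\text{$u_t$ values $e_{t-1}$ at less than $\tau$ times its value for $e_t$.}
\end{equation}
The two agents $u_t$ with $t\in\{1,n+1\}$ value $e_t$ at $1$, and $e_{t-1}$ at only $\mu\rho^{n-1}$. For a set $H$ of edges, let $P_H$ be the profile in which each $e_t\in H$ is hidden by $u_{t+1}$, and nothing else is hidden.

\emph{Case 1: $\tau=\alpha$.} By \eqref{eq:forward}, for every $e_t\notin H$, an $\alpha$-stable matching of $P_H$ contains $e_t$ or $e_{t+1}$. In $P_\emptyset$, it therefore consists of all odd edges or of all even edges. In $P_{\{e_{t-1}\}}$, it contains $e_{t-2}$, hence not $e_{t-3}$, hence $e_{t-4}$, and so on around the cycle up to $e_{t-2n}=e_t$. So $u_t$ obtains $e_t$ with certainty by hiding $e_{t-1}$.

As $n$ is odd, no $\alpha$-stable matching of $P_\emptyset$ contains both $e_1$ and $e_{n+1}$. Under a deterministic mechanism, one of $u_1$ and $u_{n+1}$ thus has value $\mu\rho^{n-1}$. Under a randomized mechanism, one of them has expected value at most $\frac12+\mu\rho^{n-1}$. Both can obtain $1$ by misreporting. Letting $n\to\infty$ rules out every $\sigma>0$ for deterministic mechanisms, and every $\sigma>\frac12$ for randomized ones.

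\emph{Case 2: $\tau=\sigma$ and the mechanism is deterministic.} Here we use stability only through maximality. Let $M_H$ be the outcome on $P_H$. For $H\ne\emptyset$ and $e_t\notin H$, let $d(H,t)$ be the least $d\ge1$ with $e_{t+d}\in H$. We claim that $e_t\in M_H$ whenever $d(H,t)$ is odd, and prove this for all $H$ and $t$ by induction on $d=d(H,t)$.

Let $H'=H\cup\{e_{t-1}\}$. Since $d\le2n-1$, we have $d(H',t)=d$. The edge $e_{t+1}$ is not in $M_{H'}$: if $d=1$ it is hidden, and if $d\ge3$ then $e_{t+2}\in M_{H'}$ by induction. The edge $e_{t-1}$ is hidden as well, so maximality gives $e_t\in M_{H'}$. If $H'=H$, we are done. Otherwise, $u_t$ can turn $P_H$ into $P_{H'}$ by misreporting, and thereby obtain $e_t$. By $\sigma$-strategyproofness and \eqref{eq:forward}, it follows that $e_t\in M_H$. This proves the claim.

Finally, $d(\{e_{t-1}\},t)=2n-1$ is odd. So in $P_\emptyset$ every agent $u_t$ can obtain $e_t$ by hiding $e_{t-1}$. By $\sigma$-strategyproofness and \eqref{eq:forward}, $M_\emptyset$ must contain every edge of the cycle, a contradiction.
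\end{proof}

The impossibility results use only the hiding of partners. They therefore also hold when both sides may misreport their valuations.

\section{Conclusion and Future Work}

For deterministic mechanisms with one strategic side, we have determined the exact tradeoff between stability, incentives and efficiency in both information models. The optimal guarantee is the smaller of two bounds, one imposed by stability and one by incentives. In particular, relaxing stability improves the worst-case welfare of such mechanisms only if strategyproofness is relaxed as well.

Three questions remain open. First, the best guarantee of randomized mechanisms lies between Theorem~\ref{thm:main} and the bounds of Fact~\ref{fact:pos} and Proposition~\ref{prop:rand}. These coincide in the range of Corollary~\ref{cor:boost} and in the limit $\sigma\to0$, but not in general. Second, Theorem~\ref{thm:two} says when deterministic two-sided mechanisms exist, but not how efficient they can be. Third, for $\max\{\alpha,\sigma\}\le\mu<1$, we do not know whether they exist at all when the valuations on both sides are private.

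\end{document}
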